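\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal D}
\begin{document}

\title{Parametric S-matrix correlations from unitarity:\\
an elementary proof of Mac\^edo's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove, without supersymmetry, Mac\^edo's formula for the parametric
S-matrix autocorrelator of a chaotic cavity with many weakly coupled
channels. The setting is the Gaussian orthogonal or unitary ensemble at the
band centre, with a typical fixed traceless perturbation from the same
ensemble and parameter values on the correlation scale. The integrals in the
formula come from differential equations that express unitarity, and are
verified by one integration by parts. The only result on level statistics
that we quote is that the Gaussian and circular ensembles have the same local
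limit.
\end{abstract}
\maketitle

Waves scattered by a chaotic cavity fluctuate strongly when its shape, or an
applied field, is varied. Random matrix theory predicts that the statistics of
these fluctuations depend only on symmetry and on a few scales \cite{review}.
For the levels of a closed system the parametric correlations were found by
Simons and Altshuler \cite{SA}. Mac\^edo \cite{macedo} obtained a counterpart
for open systems: in the limit of many weak channels, the autocorrelator of
the S-matrix is a twofold integral in the unitary class and a threefold
integral in the orthogonal class.

Two methods are known to produce such integrals. The first is supersymmetry
\cite{efetov,VWZ}, used in Ref.~\onlinecite{macedo} and, for the closely
related fidelity amplitude, by St\"ockmann and Sch\"afer \cite{SS}. It requires
a saddle-point reduction to a $\sigma$-model, a parametrization of a manifold
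of supermatrices, and the measure and boundary terms of that parametrization.
The shortest derivation of the fidelity integral that we know is due to Gorin
and L\'opez V\'azquez \cite{GL}. They treat the eigenvectors of the
perturbation as channels with complex transmission coefficients \cite{kober},
and take as input the supersymmetric formula of Verbaarschot, Weidenm\"uller
and Zirnbauer (VWZ) \cite{VWZ}. The second method uses the norms and special
values of Jack polynomials \cite{jack}. It gives the parametric density
correlator of the circular ensembles, to which the fidelity is tied by a
differential identity \cite{kohler}.

Here we give a proof that needs neither method and treats both symmetry
classes at once. We keep the idea of Refs.~\onlinecite{GL,kober}, but prove the
required VWZ-type identity directly, for circular ensembles of finite size.
The main observation is that unitarity and invariance already determine it.
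The method of moments then carries the parametric dependence over to the
Gaussian ensembles, so that no parametric universality has to be assumed.

Several ingredients are borrowed. Our differential equations are an
inhomogeneous limit of Muirhead's system for the hypergeometric function of
matrix argument \cite{muirhead}. Checking such systems on Selberg-type
integrals by partial integration is the method of Kaneko, extended by
Desrosiers and Liu \cite{kaneko}. The Lorentzian ensemble as a link between
Hamiltonians and circular ensembles comes from Brouwer \cite{brouwer}. Moment
bounds from loop equations follow Bourgade, Mody and Pain \cite{BMP}. That many
weak channels act as uniform absorption is well known \cite{BB}; we prove the
form we need.

The model is as follows. Let $V_0$ be an $N\times N$ real symmetric
($\beta=1$) or Hermitian ($\beta=2$) matrix with density proportional to
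$\exp(-\beta\Tr V_0^2/4)$, and let $H$ be an independent copy of
$\sqrt N\,V_0$. The Hamiltonian of the cavity is
\[
H(u)=H+uV,\qquad V=V_0-N^{-1}\Tr V_0 .
\]
These normalizations only fix the units of energy and of $u$. At the band
centre, for $N\to\infty$, the mean level spacing is $\Delta=\pi$, and the mean
square velocity of the levels $E_j/\Delta$ is $C_0=2/(\beta\pi^2)$. Each of two
leads $c=R,L$ carries $\Lambda$ channels. The coupling matrix $W=(W^R,W^L)$ is
deterministic, is real if $\beta=1$, and has orthogonal columns of squared
lengths $Nx^c_a$. The S-matrix at energy zero is
\begin{equation}
S(u)=1-2\pi i\,W^\dagger\bigl[-H(u)+i\pi WW^\dagger\bigr]^{-1}W .
\label{S}
\end{equation}
We write $T^c_a=4\pi^2x^c_a/\Delta$ for the weak-coupling transmission
coefficients. The correlator of the block $cc'$ is
\begin{equation}
\chi^{cc'}_\beta(U)=\Bigl\langle\sum_{a,b}\bigl(S(\bar u)-1\bigr)^{cc'}_{ab}\,
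\overline{\bigl(S(\bar u+U)-1\bigr)^{cc'}_{ab}}\Bigr\rangle_H ,
\label{chi}
\end{equation}
where $\av{\cdot}_H$ is the average over $H$ with $V$ held fixed. Brackets
without a subscript will denote the average over everything.

Mac\^edo's correlator is $\chi_\beta=\chi^{RL}_\beta+\chi^{LR}_\beta$. The
restriction $c\ne c'$ is implicit in Ref.~\onlinecite{macedo}, where
$\chi_\beta(0)$ is the conductance; the sum of $|S^{cc'}_{ab}|^2$ over all
blocks is just $2\Lambda$. The energy and the base point $\bar u$ are also left
implicit there. We make the usual choice of the band centre, with $\bar u$ and
$U$ fixed on the scale $C_0^{-1/2}$.

\medskip
\noindent\textbf{Theorem.} {\itshape Fix $\beta\in\{1,2\}$ and real $\bar u,U$.
Let $N,\Lambda\to\infty$ in any way such that $\max T^c_a\to0$ and
$\sum_aT^c_a\to T^c\in(0,\infty)$. Put
\[
\Gamma=\frac{\Delta(T^R+T^L)}{2\pi},\qquad T=\frac{T^RT^L}{T^R+T^L},\qquad
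x=\frac{\pi\Gamma}{\Delta},\qquad y=\frac{\pi U}{2}\sqrt{\beta C_0}.
\]
Then, in mean and hence in probability with respect to $V$,
\begin{equation}
\chi^{cc'}_\beta(U)\to\tfrac14T^cT^{c'}I_\beta(x,y),
\qquad\text{and so}\qquad
\chi_\beta(U)\to\frac{\pi\Gamma}{\Delta}\,T\,I_\beta(x,y).
\label{main}
\end{equation}
Here $I_\beta(x,y)=\int\mu_\beta f_\beta\,e^{-xg_\beta-y^2f_\beta}\,d\lambda$.
For $\beta=2$ the domain is $\lambda_1>1$, $|\lambda_2|<1$, and
\[
\mu_2=(\lambda_1-\lambda_2)^{-2},\qquad f_2=\lambda_1^2-\lambda_2^2,\qquad
g_2=\lambda_1-\lambda_2 .
\]
For $\beta=1$ the domain is $\lambda_1,\lambda_2>1$, $|\lambda_3|<1$, and
\[
\mu_1=\frac{1-\lambda_3^2}
{(\lambda_1^2+\lambda_2^2+\lambda_3^2-2\lambda_1\lambda_2\lambda_3-1)^2},\quad
f_1=2\lambda_1^2\lambda_2^2-\lambda_1^2-\lambda_2^2-\lambda_3^2+1,\quad
g_1=\lambda_1\lambda_2-\lambda_3 .
\]}

In our units $x=\Gamma$ and $y^2=U^2/2$. Below, $\|\cdot\|$ is the
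Hilbert--Schmidt norm and $C$ denotes constants independent of $N$.

We first write the two integrals in a common form. Put $\theta=\beta/2$. Take
a variable $t_0\in(-1,0)$, together with $t_1>0$ if $\beta=2$, or $t_1>t_2>0$
if $\beta=1$. Give them charges $q_0=-1$ and $q_k=\theta$ for $k\ge1$, so that
$\sum_kq_k=0$. Define
\[
\rho(t)=\prod_k|t_k(1+t_k)|^{\alpha_k}\prod_{k<l}|t_k-t_l|^{2q_kq_l/\theta},
\qquad \alpha_k=\frac{q_k^2}{\theta}-1=q_k\Bigl(1-\frac1\theta\Bigr).
\]
With $s_k=1+2t_k$, $g=\sum_kq_ks_k$ and $f=\sum_kq_ks_k^2$, we have
\begin{equation}
I_\beta(x,y)=\theta\int\rho\,f\,e^{-xg-y^2f}\,dt .
\label{I}
\end{equation}
For $\beta=2$, set $(s_1,s_0)=(\lambda_1,\lambda_2)$. For $\beta=1$,
\[
\rho\,dt=\frac{(1-s_0^2)(s_1-s_2)\,ds}
{\sqrt{(s_1^2-1)(s_2^2-1)}\,(s_1-s_0)^2(s_2-s_0)^2}.
\]
Setting $s_0=\lambda_3$, $s_{1,2}=\cosh(\phi_1\pm\phi_2)$ and
$\lambda_{1,2}=\cosh\phi_{1,2}$ gives $f=f_1$, $g=g_1$ and
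$\theta\rho\,dt=2\mu_1d\lambda$ on the half $\lambda_1>\lambda_2$ of the
domain, as required.

The substitution $t_0=-\epsilon$, $t_k=\epsilon\sigma_k$ ($k\ge1$) gives
\begin{equation}
\rho\,dt=\prod_k(1+t_k)^{\alpha_k}\;\omega(\sigma)\,d\sigma\,
\frac{d\epsilon}{\epsilon},\qquad \int\omega\,d\sigma=\frac1\theta .
\label{scale}
\end{equation}
Here $\omega=(1+\sigma_1)^{-2}$ for $\beta=2$, and
$\omega=(\sigma_1-\sigma_2)(\sigma_1\sigma_2)^{-1/2}
(1+\sigma_1)^{-2}(1+\sigma_2)^{-2}$ for $\beta=1$. In the latter case
$\sigma_k=\cot^2(\phi_k/2)$ turns the integral into that of
$\frac12(\cos\phi_1-\cos\phi_2)$ over $0<\phi_1<\phi_2<\pi$, which is $2$. The
product in (\ref{scale}) is at most $1$ and $\omega\ln(1+\sigma_1)$ is
integrable. Hence
\begin{equation}
\int\rho\,\min(1,|t|)\,dt<\infty .
\label{integrable}
\end{equation}

The proof has four steps: (I) an exact identity for the circular ensembles,
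(II) a comparison of ensembles at a single parameter value, (III) the
parametric correlator of a closed cavity with uniform absorption, and (IV) the
passage from absorption to channels. The integral is obtained in (I); the
other steps take the limits.

\medskip
(I) -- Let $\Omega$ be an $N\times N$ matrix from the circular orthogonal
($\beta=1$) or unitary ($\beta=2$) ensemble. It is unitary, it is symmetric if
$\beta=1$, and its law is invariant under $\Omega\to O\Omega O'$ for unitary
$O,O'$, with $O'=O^T$ if $\beta=1$. For $r_1,\dots,r_N$ in the unit disc, put
$\tau_a=1-r_a$ and
\begin{align*}
\Pi&=\prod_{a,k}(1+\tau_at_k)^{-q_k},&
h_a&=\sum_k\frac{q_kt_k}{1+\tau_at_k},\\
Y_{ab}&=\sum_k\frac{q_kt_k(1+t_k)}{(1+\tau_at_k)(1+\tau_bt_k)},&
Z_a&=(1-\theta)Y_{aa}+r_ah_a^2 .
\end{align*}
{\itshape If $A,A'$ are diagonal with entries in the open unit disc and
$r_a=A_a\overline{A'_a}$, then}
\begin{equation}
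\Bigl\langle(\Omega-A)^{-1}_{ab}\;\overline{(\Omega-A')^{-1}_{ab}}\Bigr\rangle
=\int\rho\,\Pi\,(\theta Y_{ab}+\delta_{ab}Z_a)\,dt .
\label{exact}
\end{equation}

To prove this, consider
\[
F=\bigl\langle|\Tr\ln(1-A\Omega^\dagger)|^2\bigr\rangle
\]
for any matrix $A$ with singular values below $1$, symmetric if $\beta=1$. By
invariance and the singular value decomposition (Takagi's, if $\beta=1$), $F$
is a symmetric function of the eigenvalues $r_a$ of $AA^\dagger$. For diagonal
$A$ it is a power series in $A_a,\overline{A_a}$ that does not depend on their
phases. Thus $F$ is a power series in $r$, with $F(0)=0$.

Let $A$ be diagonal with distinct $r_a$, and put $X=(\Omega-A)^{-1}$ and
$\partial_a=\partial/\partial r_a$. Then
\begin{equation}
\av{|X_{ab}|^2}=\D_{ab}F,\qquad \D_{aa}=\partial_ar_a\partial_a,\qquad
\D_{ab}=\theta\,\frac{r_a\partial_a-r_b\partial_b}{r_a-r_b}\quad(a\ne b).
\label{hess}
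\end{equation}
Indeed, $\partial_\zeta\partial_{\bar\zeta}F(A+\zeta B)=\av{|\Tr BX|^2}$ at
$\zeta=0$. The matrix unit $B=e_{aa}$ gives the diagonal case. For $a\ne b$
take $B=e_{ba}$ if $\beta=2$, and $B=e_{ab}+e_{ba}$ if $\beta=1$, so that
$\Tr BX=X_{ab}/\theta$. Only $r_a$ and $r_b$ move. Their sum increases by
$|\zeta|^2/\theta$, while their product has no terms in $\zeta$, $\bar\zeta$
or $|\zeta|^2$. Hence neither has a linear term, and their $|\zeta|^2$
coefficients are $r_a/[\theta(r_a-r_b)]$ and $-r_b/[\theta(r_a-r_b)]$. This
proves (\ref{hess}).

Now we use unitarity. Multiplying $X\Omega=1+XA$ by its adjoint gives
$X(1-AA^\dagger)X^\dagger=1+XA+A^\dagger X^\dagger$. Also $\av X=0$, as one sees
by expanding in $\Omega^\dagger$ and averaging over the overall phase of
$\Omega$. The diagonal entries therefore give
\begin{equation}
\sum_b\tau_b\,\D_{ab}F=1,\qquad a=1,\dots,N.
\label{pde}
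\end{equation}

These equations have only one symmetric power series solution vanishing at
$0$. Otherwise, the lowest homogeneous part of the difference of two solutions
would be annihilated by each $\sum_b\D_{ab}$, and hence by
\[
\sum_{a,b}r_a\D_{ab}=\sum_a(r_a\partial_a)^2
+\theta\sum_{a<b}\frac{r_a+r_b}{r_a-r_b}\,(r_a\partial_a-r_b\partial_b).
\]
Let $\prod r_a^{d_a}$, with $d_1\ge d_2\ge\cdots$, be its lexicographically
largest monomial. Expanding the fractions as $1+2r_b/r_a+\cdots$ shows that
this operator multiplies the coefficient of that monomial by
$\sum d_a^2+\theta\sum_{a<b}(d_a-d_b)>0$, a contradiction.

We claim that the solution is
\[
J(r)=\int\rho\,\bigl(\Pi-\Pi|_{r=0}\bigr)\,dt .
\]
We have $\Pi-1=O(\min(1,|t|))$, locally uniformly in the polydisc. By
(\ref{integrable}), $J$ is holomorphic there and can be differentiated under
the integral. Clearly it is symmetric and $J(0)=0$. From
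$\partial_a\Pi=h_a\Pi$ and $r_ah_a=\sum_kq_k(1+t_k)/(1+\tau_at_k)$ we get
\begin{equation}
\D_{ab}\Pi=\Pi\,(\theta Y_{ab}+\delta_{ab}Z_a).
\label{DPi}
\end{equation}
It suffices to check (\ref{pde}) for $r\in(0,1)^N$. Fix $a$, and put
$p_k=t_k/(1+\tau_at_k)$ and $v_k=(1+t_k)p_k$. Then
\[
\sum_kv_k\frac{\partial\Pi}{\partial t_k}=-\Pi\sum_b\tau_bY_{ab},\qquad
v_{kl}:=\frac{v_k-v_l}{t_k-t_l}=1+r_a(p_k+p_l)-r_a\tau_ap_kp_l ,
\]
where $v_{kk}$ means $dv_k/dt_k$. Using
$(1+2t_k)/(1+\tau_at_k)=v_{kk}+\tau_av_k/(1+\tau_at_k)$, the two expressions
for $\alpha_k$, and $\sum q_k=0$, we find
\[
\frac1\rho\sum_k\frac{\partial(v_k\rho)}{\partial t_k}
=\frac1\theta\sum_{k,l}q_kq_lv_{kl}+\Bigl(1-\frac1\theta\Bigr)\tau_aY_{aa}
=-\frac{\tau_aZ_a}{\theta}.
\]
Thus the integrand in question is a divergence:
\begin{equation}
\rho\sum_b\tau_b\D_{ab}\Pi
=-\theta\sum_k\frac{\partial}{\partial t_k}\,(v_k\rho\,\Pi).
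\label{div}
\end{equation}
Integrate over $t_0<-\epsilon$, where each term is integrable. The flux
$v_k\rho\Pi$ vanishes at $t_k=-1$, at $t_k=0$ and on $t_1=t_2$, and
$v_1\rho\Pi=O(1/t_1)$ as $t_1\to\infty$. Only the face $t_0=-\epsilon$
remains. By (\ref{scale}) and dominated convergence, its contribution is
\[
\theta\,\frac{1-\epsilon}{1-\tau_a\epsilon}
\int\Pi\prod_k(1+t_k)^{\alpha_k}\,\omega\,d\sigma\;\longrightarrow\;1
\qquad(\epsilon\to0).
\]
So $J=F$. Equations (\ref{hess}) and (\ref{DPi}) now give (\ref{exact}) for
$A'=A$. Both sides are holomorphic in $(A,\overline{A'})$, so the identity
holds in general.

\medskip
(II) -- Besides the Gaussian ensemble for $H$ we use the Lorentzian ensemble,
defined by $\Omega=(iN-H)(iN+H)^{-1}$. Its levels are
$E_j=N\tan(\vartheta_j/2)$, where $\vartheta_j\in(-\pi,\pi)$ are the
eigenphases of $\Omega$. We quote the classical fact that the Gaussian levels
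and the points $N\vartheta_j/2$ converge in law, as point processes on the
line, to the same limit \cite{local}. The Lorentzian levels then have this
limit too. Write
\[
G=(i\eta-H)^{-1},\qquad m=m(\eta)=\Tr G,\qquad\text{so that}\quad
\|G\|^2=|\operatorname{Im}m|/\eta .
\]
{\itshape In both ensembles, each moment of $|m(\eta)|$ is bounded uniformly
in $N$ and in $\eta\ge\eta_0>0$. For fixed $\eta$, the average of any
polynomial in the traces $\Tr G^k$, $k\ge1$, and their conjugates tends to the
same limit in both ensembles.}

The joint density of the levels is proportional to
$\prod_{j<l}|E_j-E_l|^\beta\prod_je^{-\beta\varphi(E_j)}$. In the Gaussian case
$\varphi'=E/(2N)$, and in the Lorentzian case
$\varphi'=(N-1+2/\beta)E/(N^2+E^2)$. For a polynomial $\Phi(m,\bar m)$,
integration by parts gives the loop equation
\[
\theta\av{(m^2+\kappa)\Phi}=-\Bigl\langle(1-\theta)\Phi\Tr G^2
+\sum_j\frac{\partial\Phi/\partial E_j}{i\eta-E_j}\Bigr\rangle,\qquad
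\kappa=\sum_j\frac{2\varphi'(E_j)}{E_j-i\eta}.
\]
Here $|\kappa|\le4$, and the right side is bounded by
$\eta^{-1}\av{|m\Phi|}
+\eta^{-2}\av{|m|(|\partial_m\Phi|+|\partial_{\bar m}\Phi|)}$. The choice
$\Phi=\bar m^2|m|^{2p}$ gives
$\av{|m|^{2p+4}}\le C\av{|m|^{2p+2}+|m|^{2p+3}}$, which proves the moment
bounds.

For fixed $\eta$, $\kappa\to1$ in probability. Indeed, dropping $i\eta$ from
its denominators changes it by at most $4\eta\|G\|/\sqrt N$. What remains is
$1$ in the Gaussian case and $1+N^{-1}\operatorname{Re}\Tr\Omega+O(1/N)$ in the
Lorentzian case. The diagonal entries of $\Omega$ are centred and
uncorrelated, so $\av{|\Tr\Omega|^2}\le N$. Now take $\eta=\ell\ge1$ and
$\Phi=\bar m^2+1$. Since $|m-i|\ge1$, we obtain
\begin{equation}
\limsup_N\av{|m(\ell)+i|^2}\le C/\ell .
\label{far}
\end{equation}

Termwise comparison with
$|\operatorname{Im}m(\ell)|=\sum_j\ell/(E_j^2+\ell^2)$ gives, for any spectrum,
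\begin{equation}
\sum_{|E_j|\le\ell}1\le2\ell|m(\ell)|,\qquad
\sum_{|E_j|>\ell}\frac1{E_j^2}\le\frac{2|m(\ell)|}{\ell},\qquad
\Bigl|\sum_{|E_j|>\ell}\frac1{E_j}\Bigr|\le3|m(\ell)| .
\label{tails}
\end{equation}
For the last bound, use
$|E^{-1}1_{|E|>\ell}+(i\ell-E)^{-1}|\le2\ell/(E^2+\ell^2)$.

The quantities $m(\eta)-m(\ell)$ and $\Tr G^k$, $k\ge2$, are sums over the
levels of continuous functions of order $E^{-2}$. By the second bound in
(\ref{tails}) and the quoted fact, they have the same joint limit law in both
ensembles. The moment bounds then give convergence of the averages of
polynomials in them. Letting $\ell\to\infty$ and using (\ref{far}) completes
this step.

\medskip
(III) -- Put $u_1=\bar u$, $u_2=\bar u+U$ and $G_j=(i\eta-H(u_j))^{-1}$.
{\itshape For Gaussian $H$ and fixed $\eta>0$, in mean with respect to $V$,}
\begin{equation}
\av{\Tr G_1G_2^\dagger}_H\to I_\beta(2\eta,U/\sqrt2).
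\label{closed}
\end{equation}

We begin with Taylor coefficients. Let $\nabla^2$ be the Laplacian on
matrices, in coordinates in which $V_0$ is a standard Gaussian vector, and put
$M_n=\Tr[G^\dagger(-\nabla^2)^nG]$. The coefficient of $u^{2n}$ in
\begin{equation}
\Tr\bigl[(i\eta-H-uV_0)^{-1}G^\dagger\bigr],
\label{gen}
\end{equation}
averaged over $V_0$, is $(-1/2)^nM_n/n!$.

Consider the span of the matrices $G^{k_0}\Tr G^{k_1}\cdots\Tr G^{k_p}$, with
$p\ge0$ and all exponents positive. The operator $\nabla^2$ preserves this span
and acts on it with coefficients independent of $N$. This follows from
$dG=G\,dH\,G$ and the Wick rules
\[
\av{V_0BV_0}_{V_0}=\Tr B+(\theta^{-1}-1)B,\qquad
\av{V_0\Tr(V_0B)}_{V_0}=\theta^{-1}B,
\]
valid when $B$ is a power of $G$. The same is true of $H\cdot\nabla$, since
$(H\cdot\nabla)G=i\eta G^2-G$. As $2i\eta\,G^\dagger G=G^\dagger-G$, each $M_n$
is a polynomial of the kind covered by (II). We may therefore compute
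$\lim\av{M_n}$ in the Lorentzian ensemble.

By rotation invariance, take $V_0$ diagonal. Put $z=i\eta-uV_0$ and
$\mathcal R=(iN+z)^{-1}$. Then
\[
(z-H)^{-1}=\mathcal R+2iN\,\mathcal R(\Omega-A)^{-1}\mathcal R,\qquad
A=(iN-z)\mathcal R .
\]
Apply (\ref{exact}) with $A'=A|_{u=0}=\gamma$, where
$\gamma=(N-\eta)/(N+\eta)$. In terms of
\[
Q=\frac{iuV_0}{N+\eta},\qquad \tau=1-\gamma^2,\qquad
\tilde s_k=\frac{1+(1+\gamma)t_k}{1+\tau t_k},
\]
we have $\mathcal R^{-1}=i(N+\eta)(1+Q)$ and
$1+\tau_at_k=(1+\tau t_k)(1+\tilde s_kQ_a)/(1+Q_a)$. The terms $Y_{ab}$
therefore contribute to the $H$-average of (\ref{gen}) the amount
\begin{equation}
\frac{4\theta N^4}{(N+\eta)^4}\int\rho\,
\prod_k\bigl[(1+\tau t_k)^N\det(1+\tilde s_kQ)\bigr]^{-q_k}
\sum_k\frac{q_kt_k(1+t_k)}{(1+\tau t_k)^2}
\Bigl[\frac1N\Tr\frac1{1+\tilde s_kQ}\Bigr]^2dt .
\label{finiteN}
\end{equation}
The remaining contributions come from $Z_a$ and from the product of the two
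terms $\mathcal R$. Each is a single sum over $a$ with a prefactor of order
$N^{-2}$.

Expand in $u$. Each coefficient of the integrands, including that with $Z_a$,
is $\rho\prod_k(1+\tau t_k)^{-Nq_k}$ times a polynomial in the traces
$N^{-j}\Tr V_0^j$, $j\ge1$. These traces tend to $\delta_{j2}$ in every $L^p$,
by Wick's theorem. For large $N$ the coefficients of the polynomial are bounded
by $C|t|(1+t_1)^C$. The product is at most $(1+\tau t_1)^{-N\theta}$; since
$N\tau\to4\eta$, this is $O((1+t_1)^{-p})$ for each $p$, uniformly for large
$N$. By (\ref{integrable}) we can average over $V_0$ and apply dominated
convergence to each coefficient. The single sums disappear. In (\ref{finiteN})
we have $\tilde s_k\to s_k$, the product tends to $e^{-2\eta g-u^2f/2}$, and
the sum tends to $f/4$. Thus, in both ensembles,
\begin{equation}
\av{M_n}\to\theta\int\rho\,f^{n+1}e^{-2\eta g}\,dt=\int\xi^n\,d\nu(\xi),
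\label{moments}
\end{equation}
where $\nu$ is the image under $f\ge0$ of the finite measure
$\theta\rho fe^{-2\eta g}dt$.

The Taylor series need not converge, so we use positivity to recover the
function. Let $H$ be Gaussian from now on. The Ornstein--Uhlenbeck operator
$\mathcal L=\nabla^2-N^{-1}H\cdot\nabla$ is self-adjoint and nonpositive for the
scalar product $\av{\Tr B^\dagger B'}$ on matrix functions of $H$. The span
considered above consists of functions with bounded derivatives, so $G$ lies
in the domain of every power of $\mathcal L$. Let $\nu_N$ be the spectral
measure of $-\mathcal L$ in the vector $G$. By the invariance of that span and
the moment bounds of (II),
\[
\int\xi^nd\nu_N=\av{\Tr G^\dagger(-\mathcal L)^nG}=\av{M_n}+O(1/N).
\]
Convergence of all moments implies weak convergence when the limit has a finite
exponential moment. We apply this to the symmetrized images of $\nu_N$ and
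$\nu$ under $\xi\mapsto\pm\sqrt\xi$. The condition holds because
$\sqrt f\le s_1\le2(g+1)$. Hence $\nu_N\to\nu$ weakly and, by (\ref{I}),
\begin{equation}
\av{\Tr G^\dagger e^{y^2\mathcal L}G}=\int e^{-y^2\xi}d\nu_N\to I_\beta(2\eta,y),
\label{OU}
\end{equation}
locally uniformly in $y$.

By Mehler's formula, the left side of (\ref{OU}) is the resolvent correlator of
two jointly Gaussian copies of $H$ with correlation coefficient $e^{-y^2/N}$.
The matrices $(H+u_jV_0)/\sqrt{1+u_j^2/N}$ form such a pair, with
$y^2\to U^2/2$. They differ from $H+u_jV_0$ and from $H(u_j)$ only by a factor
$1+O(1/N)$ and a scalar shift of order $N^{-1/2}$ in every $L^p$. By the
resolvent identity and (II), such changes alter the resolvents (in the norm
$\|\cdot\|$) and their traces by amounts tending to zero in every $L^p$. So the
moment bounds of (II) also hold for $H(u_j)$ as $N\to\infty$. Moreover, in
proving (\ref{closed}) we may replace $V$ by $V_0$, and
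$\Xi(V_0)=\av{\Tr G_1G_2^\dagger}_H$ then has the required limiting mean.

It remains to bound the variance of $\Xi$. Its differential is
\[
d\Xi=\Tr\bigl[dV_0\,
\av{u_1G_1G_2^\dagger G_1+u_2G_2^\dagger G_1G_2^\dagger}_H\bigr].
\]
In an eigenbasis of $V_0$ the averaged matrix is diagonal, by invariance under
sign changes of the basis vectors. Its entries are at most
$C(d_{1a}+d_{2a})$ in modulus, where
\[
d_{ja}=\eta\av{(G_j^\dagger G_j)_{aa}}_H=\av{|\operatorname{Im}(G_j)_{aa}|}_H .
\]
As a function of $H_{aa}$, $|\operatorname{Im}(G_j)_{aa}|$ is a Lorentzian of
area $\pi$, and the density of $H_{aa}$ is at most $CN^{-1/2}$. Thus
$d_{ja}\le CN^{-1/2}$, as in Wegner's estimate \cite{wegner}. The Gaussian
Poincar\'e inequality now gives
\[
\operatorname{Var}\Xi\le\av{|\nabla\Xi|^2}
\le CN^{-1/2}\sum_{j=1,2}\av{|\operatorname{Im}\Tr G_j|}\to0,
\]
which proves (\ref{closed}).

\medskip
(IV) -- Put $\eta_c=T^c/4$ and $\eta=\eta_R+\eta_L=\Gamma/2$. Let $\Sigma$ be
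the sum inside the average in (\ref{chi}). {\itshape Under the hypotheses of
the theorem,}
\begin{equation}
\bigl\langle|\Sigma-4\eta_c\eta_{c'}\Tr G_1G_2^\dagger|\bigr\rangle\to0 .
\label{open}
\end{equation}

Let $P_c=\pi W^cW^{c\dagger}$ and $P=P_R+P_L$. The hypotheses give
$N^{-1}\Tr P_c\to\eta_c$ and $\|P_c\|/N\to0$. The joint law of $H$ and $V$ is
rotation invariant, so in (\ref{open}) we may replace $W$ by $OW$, with $O$ an
independent Haar orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix. For $B$
in the symmetry class of $H$ and any matrix $B'$,
\begin{equation}
\bigl\langle|\Tr(OBO^\dagger B')-N^{-1}\Tr B\,\Tr B'|^2\bigr\rangle_O
\le2N^{-2}\|B\|^2\|B'\|^2 .
\label{haar}
\end{equation}
Indeed, the traceless matrices of the class form an irreducible representation
of dimension at least $N^2/2$. By Schur's lemma, the traceless part of
$OBO^\dagger$ has mean zero and scalar covariance.

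We first discard the distant levels. For $u=u_1$ or $u_2$, Eq.~(\ref{S}) reads
$S=2(1+iK)^{-1}-1$, with $K=-\pi W^\dagger H(u)^{-1}W$. Define $K^\ell$ and
$G^\ell$ by keeping, in the spectral decompositions of $H(u)^{-1}$ and of the
resolvent, only the $n$ levels in $[-\ell,\ell]$. Let $S^\ell$ be the unitary
matrix corresponding to $K^\ell$. Then
\[
\|S-S^\ell\|\le2\|K-K^\ell\|,\qquad \|S^\ell-1\|^2\le4n .
\]
If $B$ is the discarded part of $H(u)^{-1}$, then $\|G-G^\ell\|\le\|B\|$, and
(\ref{haar}) applied to each entry gives
\[
\av{\|K-K^\ell\|^2}_O\le2N^{-2}(\Tr P)^2\|B\|^2+N^{-2}\|P\|^2(\Tr B)^2 .
\]
By (\ref{tails}) and the moment bounds, $n$ has bounded moments for each fixed
$\ell\ge1$, and
\[
\limsup_N\bigl\langle\|S-S^\ell\|^2+\|G-G^\ell\|^2\bigr\rangle\le C/\ell .
\]
Taking $\ell=1$ shows that $\av{\|S-1\|^2}$ is bounded, as is $\av{\|G\|^2}$.
By the Cauchy--Schwarz inequality, it suffices to prove (\ref{open}) for the
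truncated matrices with $\ell$ fixed.

Let the $n_j$ columns of $\Psi_j$ be the retained orthonormal eigenvectors of
$H(u_j)$, and let $D_j$ be the diagonal matrix of their levels. The truncated
sum is
\[
\Sigma^\ell=4\Tr\bigl[(\Psi_2^\dagger P_c\Psi_1)\,\mathcal G_1\,
(\Psi_1^\dagger P_{c'}\Psi_2)\,\mathcal G_2^\dagger\bigr],\qquad
\mathcal G_j=(i\Psi_j^\dagger P\Psi_j-D_j)^{-1}.
\]
Replacing each $P_c$ by the number $\eta_c$ turns this into
$4\eta_c\eta_{c'}\Tr G_1^\ell G_2^{\ell\dagger}$. By (\ref{haar}) with $B=P_c$,
\[
\av{\|\Psi_j^\dagger(P_c-\eta_c)\Psi_l\|^2}\le o(1)\,\av{n_jn_l}\to0 .
\]
Since $(i\eta-D_j)^{-1}$ has operator norm at most $1/\eta$, the error made in
the replacement tends to zero in probability. It is also at most
$C(n_1+n_2)$, which is bounded in $L^2$, so it tends to zero in mean. This
proves (\ref{open}).

Averaging over $H$ at fixed $V$, we conclude from (\ref{open}) and
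(\ref{closed}) that
$\chi^{cc'}_\beta(U)\to4\eta_c\eta_{c'}I_\beta(\Gamma,U/\sqrt2)$ in mean. This
is the first limit in (\ref{main}). The second follows because
$\frac12T^RT^L=\pi\Gamma T/\Delta$. The theorem is proved.

\medskip
The argument gives no rate of convergence. It also uses the fact that $V$ is
drawn from the Gaussian ensemble, and says nothing about an arbitrarily
prescribed perturbation or about the disordered conductors mentioned in
Ref.~\onlinecite{macedo}. Since (\ref{exact}) holds for every $N$ and for all
diagonal strict contractions $A,A'$, it may also be a convenient starting point
for strong coupling and for perturbations of low rank.

To summarize, we have proved Mac\^edo's weak-coupling formula at the band
centre, for both symmetry classes and a typical fixed perturbation, together
with its analogue for the reflection blocks. The weight $\rho$, which in the
supersymmetric calculation comes from the measure on a manifold of
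supermatrices, appears here as the factor that makes the unitarity sum
(\ref{div}) a divergence. Its normalization is fixed by the flux at the origin.

\end{document}
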